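# Log-concavity of directed polymers in a Gaussian medium: application to the endpoint distribution and the directed geodesic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the density $\hat P(t)$ of the position of the maximum of the Airy$_2$ process minus a parabola, which describes the endpoint of a directed polymer in $1+1$ dimensions. We prove that it is strongly log-concave: $-(\log\hat P)''(t)\ge c(1+|t|)$ for some $c>0$, and $-(\log \hat P)''(t)\sim 8|t|$ at infinity. Log-concavity extends to the whole path. With a free or a pinned end, the disorder averaged law of the continuum directed polymer and the law of the geodesic of the directed landscape are log-concave measures on continuous functions. These results rest on a finite dimensional theorem that does not use integrability. It holds at any temperature and in any dimension, provided that the displacements are continuous variables, the elastic energy is quadratic, and the potential is a continuous log-concave (for instance Gaussian) field with stationary increments. The bound on the curvature also uses the exact formulas for the joint density of the maximum and its position.

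## 1 Introduction

A directed polymer in a random medium results from a competition between elasticity and disorder. In a given sample, at low temperature, its Gibbs measure is concentrated near a few favorable paths, which may be far apart. Averaging over samples produces a smooth profile, whose width defines the roughness exponent. Much less is known about the shape of this profile than about its width, even for solvable models.

In $1+1$ dimensions, the rescaled energy and endpoint of a long polymer with one free end are described by [2]

$$m=\max_{u\in\mathbb R}\,[\mathcal A_2(u)-u^2],\qquad t=\arg\max_{u\in\mathbb R}\,[\mathcal A_2(u)-u^2],\tag{1}$$

where $\mathcal A_2$ is the Airy$_2$ process [3]. Moreno Flores, Quastel and Remenik [4] computed the joint probability density function (jpdf) $\hat P(m,t)$. Starting from non-intersecting Brownian excursions, Schehr [1] obtained $\hat P(m,t)=4P(2^{2/3}m,2^{4/3}t)$, with

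$$P(s,w)=\frac4{\pi^2}\mathcal F_1(s)\int_s^\infty h(x,w)h(x,-w)\,dx,\qquad h(x,w)=\int_0^\infty\zeta\,\Phi_2(\zeta,x)e^{-w\zeta^2}d\zeta .\tag{2}$$

Here $\mathcal F_1$ is the GOE Tracy–Widom distribution, $\Phi_2$ is a psi-function of the Painlevé II equation, and $h$ is continued analytically to $w\le0$. The two formulas were proved to agree in [5]. We write $\hat P(t)$ and $P(w)$ for the marginals. Their tails, $\log\hat P(t)\sim-\frac43|t|^3$, are known in great detail [1, 5, 6, 7].

Neither formula shows what happens between the tails, and to our knowledge it has not even been proved that $\hat P(t)$ has a single peak. Ref. [1] compares the polymer with the "toy model", in which $\mathcal A_2$ is replaced by a Brownian motion, and finds a cubic tail in both. For the toy model, Groeneboom's solution [8] allowed Balabdaoui and Wellner [9] to prove that the density is log-concave. Their conjecture that it is strongly log-concave was settled recently by Zhang and Zhou [10]. For the polymer, log-concavity is known for energies: Baslingker and Krishnapur [11] proved it for the Tracy–Widom laws and the Airy$_2$ process.

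We ask whether the *position* of the polymer is log-concave. The answer is yes, for the endpoint and for the entire path. Our first result involves the variable $s+w^2/4$, which already appears in the large $s$ expansion of Ref. [1].

**Theorem 1.** *The function $(a,t)\mapsto\hat P(a-t^2,t)$, or equivalently $(a,w)\mapsto P(a-w^2/4,w)$, is log-concave on $\mathbb R^2$. Moreover there is $c>0$ such that*

$$-(\log\hat P)''(t)\ge c\,(1+|t|)\quad\text{for all }t\in\mathbb R,\qquad -(\log\hat P)''(t)\sim8|t|\quad\text{as }|t|\to\infty .\tag{3}$$

The mechanism behind log-concavity is general. Recall that a measure $\mu$ is log-concave if

$$\mu(\lambda A+(1-\lambda)B)\ge\mu(A)^\lambda\mu(B)^{1-\lambda}\tag{4}$$

for all compact sets $A,B$ and all $0<\lambda<1$.

**Theorem 2.** *Let $H$ be a continuous random function on $\mathbb R^n$ with stationary increments and log-concave finite dimensional distributions. Let $Q$ be a positive definite quadratic form. For $0<\beta<\infty$, draw $Y$ from the density proportional to $e^{\beta[H(y)-Q(y)]}$. For $\beta=\infty$, let $Y$ be the maximizer of $H-Q$, which is almost surely unique. Then the law of $Y$, averaged over $H$, is log-concave. If $H$ is stationary, the law of the pair $(H(Y),Y)$ is also log-concave.*

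For a Brownian $H$ and $\beta=\infty$, this is the theorem of [9]. Theorem 2 also covers the polymer with positions $y_i\in\mathbb R^d$ and $y_0=0$ defined by

$$H(y)=\sum_{i=1}^kV_i(y_i),\qquad Q(y)=\sum_{i=1}^k\frac{|y_i-y_{i-1}|^2}{\tau_i-\tau_{i-1}},\tag{5}$$

where $0=\tau_0<\dots<\tau_k$, and the $V_i$ are independent, centered, continuous Gaussian fields with stationary increments. The end $y_k$ may be free or pinned at $0$. Elastic manifolds are covered in the same way.

Taking limits of (5), we reach the continuum directed polymer [12] and the directed geodesic $\Pi$. The latter is the optimal path from the origin in the directed landscape [13], on the time interval $[0,1]$.

**Theorem 3.** *Let the end be either free or pinned at $0$. For every $T>0$, the disorder averaged law of the $1+1$ dimensional continuum directed polymer of length $T$ is log-concave on $C[0,T]$. The law of $\Pi$ is log-concave on $C[0,1]$.*

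These theorems have the following consequences.

(i) *The averaged law has a single length scale.* In the model (5), let $X$ be any linear functional of the path, such as a coordinate of the endpoint, with variance $\sigma^2>0$. For every dimension, length and temperature, and all $r>0$,

$$\Pr(|X|\le r\sigma)\le\sqrt2\,r,\qquad \Pr(|X|\ge r\sigma)\le e^{-r/\sqrt3}.\tag{6}$$

Hence all positive moments and all quantiles of $|X|$ define the same scale, up to constants.

(ii) *The straight line is the most likely geodesic.* For every continuous seminorm on $C[0,1]$, every $f\in C[0,1]$ and every $r>0$, the probability $\Pr(\|\Pi-\lambda f\|\le r)$ is nonincreasing in $|\lambda|$. A lattice version of this question is studied in [14].

(iii) *A local limit theorem holds.* At distinct times, other than those of the pinned ends, the positions of $\Pi$ have a log-concave joint density. The corresponding averaged laws of the rescaled continuum polymer converge to it in total variation. With a free end, the endpoint densities converge uniformly to $\hat P$.

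(iv) *The scaling function of the stationary Kardar–Parisi–Zhang (KPZ) two-point function* [15] *is log-concave.*

The proof combines two classical ideas. One is the statistical tilt symmetry [16], which is also central to recent rigorous work on ground states [17]. The other is Prékopa's theorem [18], used for energies in [11]. The new observation is that the Gibbs density becomes *jointly* log-concave in the polymer and the disorder once the disorder is viewed from the polymer.

Section 2 proves Theorem 2. Section 3 proves Theorem 1, apart from the large $t$ analysis of the curvature, which is done in Appendix A with the Lax pair underlying (2). Section 4 proves Theorem 3, and Section 5 concludes.

## 2 The averaged law in terms of the disorder seen from the polymer

### 2.1 Log-concave measures

All our measures are inner regular measures on separable Fréchet spaces. We use the following facts [18, 19].

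(a) A probability measure on $\mathbb R^n$ is log-concave if and only if it has a log-concave density on some affine subspace. Integrating a log-concave function over some of its variables gives a log-concave function.

(b) Gaussian measures are log-concave. Continuous affine images, products and weak limits of log-concave probability measures are log-concave.

(c) Under a log-concave probability measure, every continuous seminorm has an exponentially decaying tail.

A continuous random function is the limit of its interpolations on finite grids. By (b), its law is therefore log-concave as soon as its finite dimensional distributions are. We also need the following standard property.

**Lemma 1.** *If $\mu$ is log-concave and $W\ge0$ is a log-concave Borel function, then $W\mu$ is log-concave.*

*Proof.* For a compact set $S$, put $g_S(r)=e^r\mu(S\cap\{W>e^r\})$, so that $\int g_S\,dr=\int_SW\,d\mu$. If $C=\lambda A+(1-\lambda)B$, then (4) and inner regularity give

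$$g_C(\lambda r+(1-\lambda)r')\ge g_A(r)^\lambda g_B(r')^{1-\lambda}.$$

The Prékopa–Leindler inequality on the line concludes the proof. ∎

### 2.2 The case of finite $\beta$

We first check that the Gibbs measure exists. The variables $\sup_{z\in[0,1]^n}|H(j+z)-H(j)|$, $j\in\mathbb Z^n$, have a common law, with an exponential tail by (c). By Borel–Cantelli they are $O(\log(2+|j|))$. Summing along lattice paths gives $H(y)=o(|y|^2)$ almost surely.

Write $Q(y,z)$ for the bilinear form of $Q$. For $y\in\mathbb R^n$ and $g\in C(\mathbb R^n)$, define

$$W(y,g)=\left[\int_{\mathbb R^n}e^{\beta[g(z)-g(0)-Q(z)-2Q(y,z)]}\,dz\right]^{-1}.\tag{7}$$

For each $z$, the exponent is an affine function of the pair $(y,g)$. By Hölder's inequality, $W$ is log-concave.

Let $H_y=H(y+\cdot)-H(y)$. In the stationary case, take $H_y=H(y+\cdot)$ instead. In both cases the law $\nu$ of $H_y$ is log-concave and does not depend on $y$. Since $Q(y+z)-Q(y)=Q(z)+2Q(y,z)$, the Gibbs density is

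$$\frac{e^{\beta[H(y)-Q(y)]}}{\int e^{\beta[H(y+z)-Q(y+z)]}dz}=W(y,H_y).$$

For bounded measurable $f$, Fubini's theorem then gives

$$\mathbb E f(Y,H_Y)=\int dy\;\mathbb E\big[f(y,H_y)W(y,H_y)\big]=\iint f(y,g)\,W(y,g)\,dy\,\nu(dg).\tag{8}$$

The measure $dy\,\nu(dg)$ is log-concave: restrict $y$ to a large cube and use (b). By (8) and Lemma 1, the pair $(Y,H_Y)$ has a log-concave law. So does its linear image $Y$, and in the stationary case so does $(H_Y(0),Y)=(H(Y),Y)$.

### 2.3 The case $\beta=\infty$

We obtain uniqueness of the maximizer by a convexity argument close to that of [20].

**Lemma 2.** *If $H$ is continuous, has stationary increments and is almost surely $o(|y|^2)$, then $H-Q$ almost surely has a unique maximizer.*

*Proof.* The function $v\mapsto\max_y[H(y)-Q(y)+2Q(v,y)]$ is finite and convex, and distinct maximizers give distinct subgradients. The maximizer is therefore unique for almost every $v$. By Fubini, it is almost surely unique for some deterministic $v$. The substitution $y=v+z$ turns this problem into one with the same law as the problem for $v=0$, up to an additive constant. ∎

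As $\beta\to\infty$, the Gibbs measure converges almost surely to the point mass at this maximizer. The laws of $Y$ and $(H(Y),Y)$ thus converge weakly, and (b) completes the proof of Theorem 2. ∎

Stationary increments alone would not suffice. If $H=\Lambda B$, with $B$ a Brownian motion and $\Lambda>0$ an independent heavy tailed amplitude, the maximizer scales as $\Lambda^{2/3}$ and violates (c).

### 2.4 The Gaussian polymer

In (5), $H$ has stationary increments because the $V_i$ are independent. The law of $H-H(0)$ is determined by the even function $\mathrm{Var}[H(y)-H(0)]$, so $Y$ and $-Y$ have the same law. Thus $X$ has an even log-concave density $p$. For such a density, $1/12\le\sigma^2p(0)^2\le1/2$ [21].

The first bound in (6) follows from $p\le p(0)$. The function $\log\Pr(|X|>r)$ is concave on $r\ge0$, with slope $-2p(0)$ at the origin, and this gives the second bound. This proves (i).

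## 3 The maximum of the Airy$_2$ process minus a parabola

### 3.1 Log-concavity of the jpdf

The finite dimensional distributions of $\mathcal A_2$ are log-concave [11]. The vicious walkers make the reason visible. Non-intersecting Brownian bridges form a Gaussian measure restricted to a convex set, and $\mathcal A_2$ is a weak limit of affine images of their top path.

Since $\mathcal A_2$ is stationary and continuous, Theorem 2 applies with $Q(u)=u^2$ and $\beta=\infty$. It shows that $(m+t^2,t)$ has a log-concave law. Its density

$$p(a,t)=\hat P(a-t^2,t)$$

is continuous, hence log-concave everywhere. This is the first statement of Theorem 1. By (a), $\hat P(t)$ is log-concave as well.

We may also take $H=\mathcal A_2+\sqrt2B$, with $B$ an independent two-sided Brownian motion. The density of the maximizer of $H(u)-u^2$ is then, up to scale, the stationary KPZ scaling function [22]. This proves (iv).

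### 3.2 The jpdf for large $a$

To obtain a strict inequality, we locate a region where $-\log p$ is strictly convex. With $s=2^{2/3}(a-t^2)$, the formula of [4] reads

$$p(a,t)=2^{1/3}\mathcal F_1(s)\int_0^\infty\!\!\int_0^\infty\psi_{a,-t}(2^{1/3}x)\,(1-\mathcal B_s)^{-1}(x,y)\,\psi_{a,t}(2^{1/3}y)\,dx\,dy.\tag{9}$$

Here $\psi_{a,t}(x)=2e^{xt}[t\,\mathrm{Ai}(a+x)+\mathrm{Ai}'(a+x)]$, the operator $\mathcal B_s$ on $L^2(0,\infty)$ has kernel $\mathrm{Ai}(x+y+s)$, and $\mathcal F_1(s)=\det(1-\mathcal B_s)$.

Fix $t_0\in\mathbb R$, let $a_0\to+\infty$, and let $(a,t)$ range over the complex polydisc $|a-a_0|\le1$, $|t-t_0|\le1$. There we have $|\mathrm{Ai}(x+y+s)|\le e^{-x-y-a_0^{3/2}}$. Hence (9) is analytic, and both $\mathcal F_1(s)-1$ and $\|(1-\mathcal B_s)^{-1}-1\|$ are $O(e^{-a_0^{3/2}})$. Also $\|\psi_{a,\pm t}\|_2\le\exp[-\frac23a_0^{3/2}+O(\sqrt{a_0})]$. Therefore

$$p(a,t)=4\int_0^\infty\big[\mathrm{Ai}'(a+x)^2-t^2\mathrm{Ai}(a+x)^2\big]dx+O\big(e^{-2a_0^{3/2}}\big).$$

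The integrals of $\mathrm{Ai}'^2$ and $\mathrm{Ai}^2$ equal $e^{-\frac43a^{3/2}}/(8\pi)$ and $e^{-\frac43a^{3/2}}/(8\pi a)$, with relative errors $O(a_0^{-3/2})$. Uniformly on the polydisc, this gives

$$-\log p(a,t)=\tfrac43a^{3/2}+\frac{t^2}a+\log2\pi+O(a_0^{-3/2}).$$

Cauchy's estimates allow us to differentiate, and we obtain

$$-\nabla^2\log p(a_0,t_0)=\begin{pmatrix}a_0^{-1/2}&0\\0&2a_0^{-1}\end{pmatrix}+O(a_0^{-3/2}).\tag{10}$$

This matrix is positive definite for large $a_0$.

### 3.3 Curvature of the marginal

We show in Appendix A that $\hat P(t)$ is analytic. It is positive by Section 3.2.

Given $t_0$, choose a real disc around $(a_0,t_0)$ on which $-\nabla^2\log p$ is positive definite. Let $\chi\ge0$ be smooth and compactly supported in this disc, with $\chi(a_0,t_0)>0$. For small $\epsilon>0$, the function $p(a,t)\,e^{\epsilon(t-t_0)^2\chi(a,t)}$ is still log-concave. By (a), so is its integral over $a$, which equals

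$$\hat P(t)+\epsilon b\,(t-t_0)^2+O(|t-t_0|^3),\qquad b=\int\chi(a,t_0)\,p(a,t_0)\,da>0.$$

Taking the second logarithmic derivative at $t_0$, we find

$$-(\log\hat P)''(t_0)\ge\frac{2\epsilon b}{\hat P(t_0)}>0.\tag{11}$$

Thus $-(\log\hat P)''$ is continuous and everywhere positive. By Appendix A it is equivalent to $8|t|$ at infinity. Together these facts give (3) and complete the proof of Theorem 1. ∎

## 4 The continuum polymer and its large $T$ limit

Let $\xi$ be a space-time white noise, and let $Z(x,\tau;y,\tau')$ be the fundamental solution of $\partial_{\tau'}Z=\frac14\partial_y^2Z+\xi Z$. The continuum polymer [12] is a continuous path. Its positions at times $0=\tau_0<\dots<\tau_k=T$ have density proportional to

$$\prod_{i=1}^kZ(y_{i-1},\tau_{i-1};y_i,\tau_i).\tag{12}$$

Here $y_0=0$, and also $y_k=0$ in the pinned case. We write $y\in\mathbb R^n$ for the remaining variables. For a bounded continuous $f$, let $Z[f]$ be the integral of $f(y)$ against (12). Almost surely $0<Z[1]<\infty$ [12].

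### 4.1 The case of finite $T$

We use the usual mollification of the noise [23]. Let $B$ be the free or pinned Brownian path with generator $\frac14\partial^2$, and let $\rho_j$ be its $j$-point density, viewed as a function of $j$ ordered times and $j$ positions.

Multiplying the Wiener chaos expansions of the factors in (12), we find that the $j$-th chaos kernel of $Z[f]$ is

$$\rho_j^f=\rho_j\;\mathbb E\big[f(B)\mid B\text{ passes through the }j\text{ points}\big].$$

In the pinned case there is also a deterministic factor, which cancels from ratios. We have $|\rho_j^f|\le\|f\|_\infty\rho_j$. Also $\sum_j\|\rho_j\|_2^2<\infty$, because $Z[1]$ has a finite second moment.

Let $\varphi_\epsilon$ be a smooth, compactly supported approximation of the delta function, and put

$$H_\epsilon(B)=\int_0^T\!\!\int\varphi_\epsilon(x-B(\tau))\,\xi(d\tau,dx),\qquad Z_\epsilon[f]=\mathbb E_B\Big[f(B)\,e^{H_\epsilon(B)-\frac T2\|\varphi_\epsilon\|_2^2}\Big].$$

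The chaos kernels of $Z_\epsilon[f]$ are the spatial convolutions $\rho_j^f*\varphi_\epsilon^{\otimes j}$. These convolutions are contractions of $L^2$ and converge strongly to the identity. Hence $Z_\epsilon[f]\to Z[f]$ in $L^2$ as $\epsilon\to0$.

At fixed $\epsilon$, refine the times $\tau_i$ into a partition $(\sigma_i)$, and replace $H_\epsilon(B)$ by $\sum_iV_i(B(\sigma_i))$, where

$$V_i(y)=\int_{\sigma_{i-1}}^{\sigma_i}\!\int\varphi_\epsilon(x-y)\,\xi(d\tau,dx).$$

This is a model of the form (5), with $\beta=1$. For every continuous $B$, the new Gaussian variable has the same variance as $H_\epsilon(B)$, and converges to it in $L^2$ as the mesh tends to zero. By dominated convergence, the partition functions converge to $Z_\epsilon[f]$ in $L^2$.

Along these two limits, the Gibbs averages of $f$ are bounded and converge in probability. The averaged law of $y$ under (12) is therefore a weak limit of laws that are log-concave by Theorem 2. This proves the first part of Theorem 3.

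### 4.2 The directed geodesic

We use the following properties of the directed landscape $\mathcal L$ [13]. It is continuous, invariant in law under spatial reflection, and independent over disjoint time intervals. For fixed times, the field $\mathcal L(x,\tau;y,\tau')+(x-y)^2/(\tau'-\tau)$ is stationary in $(x,y)$ and grows at most polylogarithmically. As a function of $y$ it is a rescaled Airy$_2$ process. Almost surely, geodesics exist between all pairs of time-ordered points.

Now fix $0=\tau_0<\dots<\tau_k=1$, take $Q$ as in (5), and set

$$F(y)=\sum_i\mathcal L(y_{i-1},\tau_{i-1};y_i,\tau_i),$$

$$F_T(y)=T^{-1/3}\Big[\frac T{12}+\sum_i\log Z(T^{2/3}y_{i-1},T\tau_{i-1};T^{2/3}y_i,T\tau_i)\Big].$$

The field $G=F+Q$ is stationary. By Lemma 2, $F$ has a unique maximizer $Y$. Hence $\Pi$ is unique in both geometries, and $Y_i=\Pi(\tau_i)$. The rescaled polymer has Gibbs density proportional to $e^{\beta F_T}$, with $\beta=T^{1/3}$.

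We need two known limit theorems as $T\to\infty$:

- $F_T\to F$ in law, uniformly on compact sets [24].
- $T^{-1/3}(\log Z[1]+T/12)$ converges in law, with either a pinned or a free end [24, 25].

For a pinned end, convergence of the polymer to $\Pi$ follows from [24] and [26]. The following argument covers both geometries. Define

$$\mathcal E_T(v)=\beta^{-1}\log\int e^{\beta[F_T(y)+2Q(v,y)]}dy .$$

The field $F_T+Q$ is stationary, because the white noise can be translated and sheared independently in each time interval. Thus $\mathcal E_T(v)$ has the law of $\mathcal E_T(0)+Q(v)$. Up to $O(T^{-1/3}\log T)$, $\mathcal E_T(0)$ is the rescaled free energy in the second limit theorem, so these variables are tight.

The Gibbs probability of $\{2Q(v,y)>R\}$ is at most

$$\exp\big(\beta[\mathcal E_T(v)-\mathcal E_T(0)-R]\big).$$

Letting $\pm v$ run over a basis, we see that the averaged laws of $y$ are tight.

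Next, couple the fields so that $F_T\to F$ almost surely. For any $R,\delta>0$, Laplace's method shows that the Gibbs probability of $\{|y|\le R,\ |y-Y|\ge\delta\}$ tends to zero. The averaged laws of $y$ therefore converge weakly to the law of $Y$, which is log-concave by (b). This completes the proof of Theorem 3. ∎

The law of $\Pi$ is also symmetric. Hence $\lambda\mapsto\Pr(\|\Pi-\lambda f\|\le r)$ is even and log-concave, which proves (ii).

### 4.3 Convergence of the densities

We show that $Y$ is not confined to a hyperplane. Otherwise, by symmetry, $Q(e,Y)=0$ almost surely for some $e\ne0$. Consider

$$M(\lambda)=\max_y[G(y)-Q(y-\lambda e)],$$

and call the maximizer $Y_\lambda$. The function $M$ is locally Lipschitz, with derivative $2Q(e,Y_\lambda-\lambda e)$ for almost every $\lambda$. Since $Y_\lambda-\lambda e$ has the law of $Y$, the function $M$ is almost surely constant. Consequently $G(\lambda e)\le M(0)$ for all $\lambda$.

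On the other hand, $G(\lambda e)$ is a sum of independent stationary processes in $\lambda$. The term corresponding to the first index with $e_i\neq0$ is a rescaled Airy$_2$ process. By ergodicity [27], it reaches any given level $L$ at some random value of $\lambda$. At this value, the sum of the other terms has a law that does not depend on $L$. Letting $L\to\infty$ contradicts $M(0)<\infty$.

By (a), $Y$ has a log-concave density. If log-concave densities converge weakly to a density, they converge in total variation, and uniformly when the limit is continuous [28, Proposition 2]. This proves (iii).

## 5 Conclusion

Viewing the disorder from the polymer turns the Gibbs density into the log-concave function (7). This gives log-concavity of the averaged law of the Gaussian models (5), of the continuum polymer and of the directed geodesic. For the endpoint, the exact formulas sharpen this to the curvature bound (3), whose linear growth is optimal.

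Several questions remain open. Our constant $c$ is not explicit, and we have not proved strong log-concavity for the other marginals of $\Pi$. We do not know whether $\hat P(m,t)$ is log-concave in the original variables. Finally, the argument needs an exact tilt symmetry, so it does not apply to lattice polymers of finite length.

## Appendix A: Asymptotic behavior of the curvature of $\log P(w)$

We prove that $P(w)$ is entire and that $(\log P)''(w)\sim-w/2$ as $w\to+\infty$. Since $\hat P(t)=2^{4/3}P(2^{4/3}t)$ is even, this is what Section 3.3 requires. The saddle point is the one that governs the tail expansions of [5, 7]. To differentiate, we need estimates for complex $w$.

**The Lax pair.** Let $q$ be the Hastings–McLeod solution of $q''=xq+2q^3$. It is positive and decreasing, and $q,q'$ decay like $\mathrm{Ai},\mathrm{Ai}'$ at $+\infty$. At $-\infty$ one has $q=\sqrt{|x|/2}\,(1+O(|x|^{-3}))$, an expansion that can be differentiated, and $\log\mathcal F_1(x)=-|x|^3/24+O(|x|^{3/2})$ [29, 30]. Put

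$$U=q^2-q',\qquad\kappa=x+2q^2-2q',\qquad I(x)=\int_x^\infty q,\qquad J(x)=\int_x^\infty U,\qquad\mathcal G(x)=\int_{-\infty}^x\mathcal F_1 .$$

As $x\to-\infty$,

$$\kappa\sim(2|x|)^{-1/2},\qquad I=O(|x|^{3/2}),\qquad J\sim\frac{x^2}4,\qquad\log\mathcal G=-\frac{|x|^3}{24}+O(|x|^{3/2}).\tag{13}$$

For real $\zeta$ and $x$, the real vector $\Phi=(\Phi_1,\Phi_2)^{\mathsf T}$ satisfies [1, 5]

$$\partial_x\Phi=\begin{pmatrix}q&\zeta\\-\zeta&-q\end{pmatrix}\Phi,\qquad\partial_\zeta\Phi=\begin{pmatrix}4\zeta q&4\zeta^2+\kappa+4q'\\-4\zeta^2-\kappa&-4\zeta q\end{pmatrix}\Phi .\tag{14}$$

Moreover $\Phi-(\cos\theta,-\sin\theta)^{\mathsf T}\to0$ as $x\to+\infty$, where $\theta=\frac43\zeta^3+x\zeta$. The first equation in (14) gives

$$|\Phi(\zeta,x)|\le e^{I(x)},\qquad\Phi(0,x)=(e^{-I(x)},0)^{\mathsf T},\qquad-\partial_x^2\Phi_2+U\Phi_2=\zeta^2\Phi_2 .\tag{15}$$

Thus $\Phi_2=-\mathrm{Im}(e^{i\theta}\Theta)$, where $\Theta$ is the Jost function defined by

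$$\Theta(\zeta,x)=1+\int_x^\infty\frac{e^{2i\zeta(y-x)}-1}{2i\zeta}\,U(y)\,\Theta(\zeta,y)\,dy .\tag{16}$$

For fixed $x$, it is analytic in $\mathrm{Im}\,\zeta>0$, and continuous and bounded up to the real axis. Iterating (16) gives $|\Theta|\le e^{J(x)/|\zeta|}$ [31]. Shifting the contour in (2), we obtain, for any $\eta>0$,

$$h(x,w)=\frac i2\int_{\mathbb R+i\eta}\zeta\,\Theta(\zeta,x)\,e^{i\theta-w\zeta^2}d\zeta .\tag{17}$$

This integral converges for $\mathrm{Re}\,w>-4\eta$, and so provides the analytic continuation of $h$. For $w$ in a compact set and a fixed large $\eta$, it gives $|h(x,w)|\le Ce^{-\eta x+J(x)/\eta}$. By (13) and Fubini's theorem,

$$P(w)=\frac4{\pi^2}\int_{\mathbb R}\mathcal G(x)\,h(x,w)\,h(x,-w)\,dx,\tag{18}$$

and $P$ is entire.

From now on $w_0\to+\infty$, and $w=w_0+z/\sqrt{w_0}$ with $z$ complex and $|z|\le1$. The *window* is the set of $x=-r\sqrt{w_0}$ with $1\le r\le3$. All estimates are uniform in $z$, and those in the window are also uniform in $r$.

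**The factor $h(x,-w)$.** Setting $\zeta=iw/2+v$ in (17) gives

$$h(x,-w)=\frac i2\,e^{-\frac{w^3}{12}-\frac{xw}2}\int_{\mathbb R}\Big(\frac{iw}2+v\Big)\,\Theta\Big(\frac{iw}2+v,x\Big)\,e^{-wv^2+\frac{4i}3v^3+ixv}\,dv .\tag{19}$$

For every real $x$, it follows that

$$|h(x,-w)|\le C\sqrt{w_0}\;\big|e^{-w^3/12-xw/2}\big|\;e^{3J(x)/w_0}.\tag{20}$$

For $x$ in the window, $\Theta=O(1)$ and $U=O(\sqrt{w_0})$ on $[x,\infty)$. The term of (16) containing $e^{2i\zeta(y-x)}$ is then $O(w_0^{-3/2})$, and Gronwall's lemma gives $\Theta=e^{iJ(x)/(2\zeta)}+O(w_0^{-3/2})$.

For bounded $v\sqrt{w_0}$, this tends to $e^{r^2/4}$. The remaining Gaussian integral in (19) is asymptotic to $\sqrt{\pi/w_0}\,e^{-r^2/4}$. By dominated convergence, in the window,

$$h(x,-w)=-\frac{\sqrt{\pi w_0}}4\,e^{-w^3/12-xw/2}\,(1+o(1)).\tag{21}$$

**The factor $h(x,w)$.** By (2) and (15), for every real $x$,

$$|h(x,w)|\le e^{I(x)}.\tag{22}$$

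In the window we use the second equation in (14). Put $\phi=e^{I(x)}\Phi$, so that $\phi(0)=(1,0)^{\mathsf T}$. For $\zeta\ge0$, differentiating $|\phi|^2$ gives $|\phi(\zeta)|\le e^{2q\zeta^2+2|q'|\zeta}$. Variation of constants gives

$$\phi_2(\zeta)=-\int_0^\zeta(4\eta^2+\kappa)\,\phi_1(\eta)\,e^{-2q(\zeta^2-\eta^2)}d\eta .$$

Here $q$ is of order $w_0^{1/4}$, while $\kappa$ and $|q'|$ are of order $w_0^{-1/4}$. Let $\zeta=v/\sqrt{w_0}$. For bounded $v$ we have $\phi_1\to1$, and hence $\phi_2/(\kappa\zeta)\to-1$. For all $v>0$ and large $w_0$ we have $|\phi_2|/(\kappa\zeta)\le(1+v^2)e^{1+v^2/4}$. Dominated convergence in (2) yields

$$h(x,w)=-\frac{\sqrt\pi}4\,w_0^{-3/2}\,\kappa(x)\,e^{-I(x)}\,(1+o(1)).\tag{23}$$

**The integral over $x$.** Let $S(w)=e^{w^3/12}P(w)$. By (18), (21) and (23), its integrand in the window is $\mu(x)\,e^{rz/2}(1+o(1))$, where

$$\mu(x)=\frac{\mathcal G(x)\,\kappa(x)}{4\pi w_0}\,e^{-I(x)-xw_0/2}=\exp\Big[w_0^{3/2}\big(\ell(r)+o(1)\big)\Big],\qquad\ell(r)=\frac r2-\frac{r^3}{24}.$$

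On $r\ge0$, the function $\ell$ has a unique maximum, $\ell(2)=2/3$. So the positive weight $\mu$ concentrates at $r=2$, and its total mass in the window is $\mathcal N=\exp[(\frac23+o(1))w_0^{3/2}]$.

Outside the window we use (20) and (22). The region $x\ge0$ contributes $O(1)$. For $x=-r\sqrt{w_0}\le0$, the integrand is at most

$$\exp\big[w_0^{3/2}\ell(r)+O\big(w_0^{3/4}(1+r^2)\big)\big]$$

in modulus. Outside $[1,3]$ we have $\ell\le11/24$, and $\ell$ tends to $-\infty$ cubically. This region therefore contributes $O(e^{w_0^{3/2}/2})=o(\mathcal N)$. We conclude that

$$\mathcal N^{-1}\,S\big(w_0+z/\sqrt{w_0}\big)\longrightarrow e^{z}\qquad\text{uniformly for }|z|\le1 .$$

The limit has no zeros and its logarithm is linear. Cauchy's formula gives $(\log S)''(w_0)=o(w_0)$, that is,

$$(\log P)''(w)=-\frac w2+o(w),\qquad w\to+\infty .$$

With $w=2^{4/3}t$, this is the asymptotic relation in (3). ∎
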